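# Sharp Duality Gaps for Model-Based Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-Based Domain Generalization (MBDG) minimizes risk subject to invariance under a family of domain transformations. Its central guarantee, due to Robey, Pappas and Hassani, compares this problem with an empirical dual built from $N$ samples and $m$ training domains. That bound contains an uncontrolled Lagrange multiplier and needs a Lipschitz condition that fails for the KL divergence whenever invariance has a cost. It also lacks a term for unseen domains, without which it is false.

We prove two multiplier-free bounds for the same dual. The first holds for every transformation model. The second decays exponentially in the number of domains. For compact group actions it has order
$$\epsilon+\sqrt{\gamma(1+\kappa/m)}+\sqrt{V/N}+\exp\big(-c\,m^2/(m+\kappa)\big),$$
where $\epsilon$ is the approximation error, $\gamma$ the margin, $V$ the dimension of the model, and $\kappa$ a bound on the density ratio between one domain and the pool of all domains. We give a matching lower bound for each term. In particular, on the order of $\sqrt\kappa$ domains are necessary and sufficient for a small gap uniformly in the size of the model.

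## 1 Introduction

A predictor trained in a few environments may rely on features that change in the next one. Robey, Pappas and Hassani [1] address this problem by describing each environment $e$ through a transformation $x\mapsto G(x,e)$ and requiring predictions to be invariant under these maps. They approximate the optimal invariant risk $P^\star$ by the value $\hat D$ of an empirical Lagrangian dual with margin $\gamma$. Their main theorem [1, Theorem 5.3] states that, with high probability,
$$|P^\star-\hat D|\le L\gamma+\epsilon k\big(1+\|\lambda^\star_{\rm pert}\|_{L^1}\big)+O\big(\sqrt{\log N/N}\big).\tag{1}$$
Here $L$ is an assumed Lipschitz constant of the optimal value as a function of the margin, $\epsilon k$ is an approximation error, and $\lambda^\star_{\rm pert}$ is the multiplier of an auxiliary problem.

The problem defining $P^\star$ has a constraint for every domain, whereas $\hat D$ sees only $m$ of them. Yet $m$ does not appear in (1). This leaves open how many domains the approximation needs.

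In this paper, we answer that question and sharpen the other terms of (1). Uniform convergence suggests that $m$ must exceed the dimension $V$ of the model. A covering argument suggests that $m$ must exceed the density ratio $\kappa$, since one domain may occupy only a $1/\kappa$ fraction of the pooled data. Neither is necessary. Whenever $G(x,e_i)=G(x',e_j)$, the training constraints tie the predictions at $x$ and $x'$ together. There are about $m^2$ pairs of domains, and we show that these collisions determine $P^\star$ once $m\gg\sqrt\kappa$.

**Contributions.**

- For every transformation model, we bound the duality gap with no multiplier, no Lipschitz condition on the optimal value, and no factor $\log N$ (Theorem 4.1).
- For models with bounded shift and a spectral gap, we show that the error due to unseen domains decays exponentially, independently of $V$. The loss need not be convex (Theorem 4.3, our main result).
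- We prove lower bounds that match each term for group actions, and show that no estimator with the same information beats the threshold $\sqrt\kappa$ (Theorem 4.5).
- We bound the risk of feasible predictors on an unseen domain. For this task, the number of domains must grow linearly in $\kappa$ (Section 5).

## 2 Related work

**Constrained learning.** The bound (1) adapts the analysis of Chamon et al. [2], and Zhang et al. [4] give a bound of the same form for disentanglement constraints. Later work treats non-convex losses [3], equality constraints [5], almost-everywhere constraints [6] and universal kernel classes [7]. These results control the sampling error through a multiplier norm or a Slater margin, and both degenerate for KL invariance constraints as $\gamma\to0$. They also assume data from every constraint distribution. In contrast, our bounds contain no multipliers and account for constraints that are never observed.

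**Learning from few domains.** Montasser et al. [8] study worst-case risk over a given family of transformations. Guarantees for random domains have been obtained in terms of a dimension of the model [9, 10]. For groups, the power of a few random elements goes back to Erdős and Rényi [11], whose random subproducts mix at a geometric rate, and to Alon and Roichman [12]. Recent results on unitary actions give Monte Carlo rates for sampled group averages [13, 14] and exact invariance in finite-dimensional spaces [15]. A measure-preserving action corresponds to $\kappa=1$ in our notation. We allow the transformations to shift the data, and we require no group structure.

**Sources of the techniques.** Kong and Valiant [16] showed, for linear prediction, that an optimal risk can be estimated from the square root of the data needed to attain it. Collision statistics are classical in property testing [17]. Our spectral condition is a gap for the augmentation graph of HaoChen et al. [18]. We also use the Efron–Stein decomposition [19] and the link between flows and Poincaré inequalities [20]. To our knowledge, the collision inequality and its amplification (Lemmas B.4 and B.5) are new.

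## 3 Model-based domain generalization

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,K\}$, and let $\mu$ be the law of $X$. A *domain transformation model* is a measurable map $G:\mathcal X\times\mathcal E_{\rm all}\to\mathcal X$, where both spaces are standard Borel. Predictors are measurable maps from $\mathcal X$ to a compact convex subset $\Delta$ of the probability simplex. For a loss $\ell$ and a discrepancy $d$, put
$$R(f)=\mathbb E\,\ell(f(X),Y),\qquad \mathcal L^e(f)=\mathbb E\,d\big(f(X),f(G(X,e))\big).$$
We write $\nabla_eu(x)=u(x)-u(G(x,e))$. The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$.

**Problem 3.1 (MBDG [1]).** Given a class $\mathcal F$ that contains an invariant predictor, find
$$P^\star=\inf\{R(f):\ f\in\mathcal F,\ \ \nabla_ef=0\ \ \mu\text{-a.e. for all }e\in\mathcal E_{\rm all}\}.$$

The training domains $e_1,\dots,e_m$ are drawn i.i.d. from a distribution $\pi$ on $\mathcal E_{\rm all}$. Independently, we draw $N$ i.i.d. copies of $(X,Y)$, which define the empirical averages $\hat R$ and $\hat{\mathcal L}^e$. For a parameterized class $\mathcal A\subseteq\mathcal F$, the empirical dual of [1] is
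$$\hat D=\sup_{\lambda\in\mathbb R_+^m}\ \inf_{f\in\mathcal A}\ \hat R(f)+\frac1m\sum_{i=1}^m\lambda_i\big[\hat{\mathcal L}^{e_i}(f)-\gamma\big].\tag{2}$$
We abbreviate $\nabla_i=\nabla_{e_i}$ and $\hat{\mathcal L}=\frac1m\sum_i\hat{\mathcal L}^{e_i}$.

Let $\mu_e$ be the law of $G(X,e)$, and let $\nu=\int\mu_e\,d\pi(e)$ be the pooled law. The *shift constant* $\kappa\in[1,\infty]$ is any number with $\mu_e\le\kappa\nu$ for all $e$. We take $\kappa=\infty$ if no finite number qualifies.

### 3.1 Formal assumptions

**Assumption 3.2 (Regularity).** There are $B,V\ge1$ and $r\in\{1,2\}$ such that:

1. The functions $\ell$ and $d$ are continuous with values in $[0,B]$, each $\ell(\cdot,y)$ is $B$-Lipschitz, and $d(p,p')\ge|p-p'|^r$.
2. The class $\mathcal A$ has a countable subset that is sequentially dense under pointwise convergence. For every probability measure $Q$ and $0<t\le2$, it is covered by at most $(4/t)^V$ balls of radius $t$ in $L^2(Q)$.

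The $\ell_1$ distance has $r=1$, and the KL divergence has $r=2$ by Pinsker's inequality. The KL divergence and the cross-entropy loss meet the other requirements when $\Delta$ is bounded away from the boundary of the simplex. If the coordinates of $\mathcal A$ are VC-subgraph classes of dimension $d_{\rm VC}$, the covering bound holds with $V=O_K(d_{\rm VC})$ [21, Theorem 2.6.7].

Throughout, $C$ and $c$ denote positive constants that depend only on $B$ and $K$. We fix $\delta\in(0,1)$ and set
$$\tau=\log(8/\delta),\qquad \xi_N=\sqrt{(V+\tau)/N}.$$

**Assumption 3.3 (Approximation).** Some $f^\circ\in\mathcal A$ satisfies $R(f^\circ)\le P^\star+\epsilon$ and $\sup_e\mathcal L^e(f^\circ)\le\gamma_0$, where $\epsilon\ge0$ and
$$\sqrt\gamma\ge\sqrt{\gamma_0}+\sqrt{B(\tau+\log m)/N}.$$

Only one predictor has to be approximated here, whereas [1] approximates all of $\mathcal F$. Under the hypotheses of [1], our $\epsilon$ and $\gamma_0$ are both at most the quantity $\epsilon k$ in (1), and $\gamma>\gamma_0$. The condition on the margin then holds for large $N$. Its role is to make the empirical constraints feasible, since otherwise $\hat D$ can be infinite.

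### 3.2 Challenges in bounding the duality gap

- **(C1) Sensitivity to the margin.** For the KL divergence, the constant $L$ in (1) is infinite unless invariance costs nothing (Remark A.1).
- **(C2) Growth of the multipliers.** If the margin $\gamma$ lowers the optimal value by order $\sqrt\gamma$, the multipliers have order $\gamma^{-1/2}$. A bound of the form $\sqrt\gamma+\|\lambda\|_1N^{-1/2}$ is then at best $N^{-1/4}$.
- **(C3) Unseen domains.** Without a link between the training domains and $\mathcal E_{\rm all}$, the bound (1) fails (Remark A.2). A useful replacement should not need more domains than the model has parameters.

## 4 Data-dependent duality gaps for MBDG

We state the results here and prove them in Appendix B.

### 4.1 Addressing (C1) and (C2) by linearizing the constraints

We measure the gain from relaxing invariance by the modulus
$$\omega(t)=P^\star-\inf\{R(f):\ f\in\mathcal F,\ \|\nabla f\|_{L^r(\mu\otimes\pi)}\le t\}.$$

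**Theorem 4.1 (Multiplier-free duality gap).** Let Assumptions 3.2 and 3.3 hold, and let $\mathcal F$ and $\ell(\cdot,y)$ be convex. For every $G$ and $\pi$, with probability at least $1-\delta$,
$$|P^\star-\hat D|\le\epsilon+C\xi_N+C\,\omega\!\left(\gamma^{1/r}+\xi_N+\sqrt{\frac{\min\{V,\kappa\}+\tau}{m}}\right).$$
If the training domains are instead fixed and $\pi$ is any distribution supported on them, the last square root can be dropped.

When $r=1$, the condition $\omega(t)\le Lt$ is the counterpart of the Lipschitz hypothesis in [1]. We then recover a term of order $L\gamma$, while the multiplier and the factor $\log N$ in (1) disappear. When $r=2$, the same condition permits the square-root behavior in (C1). The sampling error still has order $N^{-1/2}$, uniformly in the margin.

The proof replaces the scalar multipliers by the following linear objects. We call $h=(h_1,\dots,h_m)\in L^2(\mu;\mathbb R^K)^m$ an **$(a,b)$-flow** if
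$$\frac1m\sum_i\|h_i\|^2\le a^2\qquad\text{and}\qquad\Big\|\frac1m\sum_i|h_i|\Big\|\le b,$$
and we associate with it the functional $\Lambda_h(u)=\frac1m\sum_i\langle h_i,\nabla_iu\rangle$. The number $a$ controls the sensitivity to the margin, and $b$ controls the sensitivity to the sample.

### 4.2 Addressing (C3) by counting collisions

Theorem 4.1 needs $m\gg\min\{V,\kappa\}$. To go below this threshold, we use the fact that a random domain scrambles the features that are not invariant. Let $Z=G(X,e)$, with $e\sim\pi$ independent of $X$.

**Assumption 4.2 (Bounded shift and spectral gap).**

1. The shift constant $\kappa$ is finite. We fix jointly measurable densities $w_e=d\mu_e/d\nu\in[0,\kappa]$.
2. For some $\rho\ge1$ and every $e'$, we have $\int w_{e'}(G(x,e))\,d\pi(e)\le\rho$ for $\mu$-a.e. $x$.
3. There are a measurable *content map* $q$, with $q(G(x,e))=q(x)$ for all $x$ and $e$, and a number $\sigma\in(0,1]$ such that
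$$\mathbb E\operatorname{Var}(u(X)\mid Z)\ge\sigma\,\mathbb E\operatorname{Var}(u(X)\mid q(X))\qquad\text{for all }u\in L^2(\mu).$$
4. The class $\mathcal F$ contains a predictor that is Bayes optimal among functions of $q$.

Condition 2 always holds with $\rho=\kappa$, so it only names a parameter. To interpret it, draw an observation from domain $e'$ and reconstruct $X$ by sampling from the posterior of $X$ given $Z$. The reconstruction has density at most $\rho$ with respect to $\mu$.

The basic example is a compact metrizable group acting continuously, with $\pi$ its Haar measure and $q(x)$ the orbit of $x$. The law $\mu$ need not be invariant. Here $Z$ is independent of $X$ given $q(X)$, so $\sigma=1$. Since $q$ has the same law under $\mu_{e'}$ and $\nu$,
$$\mathbb E[w_{e'}(Z)\mid X]=\mathbb E[w_{e'}(Z)\mid q(Z)]=1,$$
so $\rho=1$ as well. The same argument applies to any model in which the law of $G(x,e)$ depends on $x$ only through its content.

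**Theorem 4.3 (Sharp duality gap).** Let Assumptions 3.2, 3.3 and 4.2 hold, and put
$$s=\frac{\sigma m^2}{\kappa+\rho m/\sigma}.$$
With probability at least $1-\delta-Ce^{-cs}$,
$$\boxed{\ |P^\star-\hat D|\le\epsilon+C\left(\sqrt{\frac{\gamma m}{s}}+\sqrt{\frac\rho\sigma}\,\sqrt{\frac{V+\tau}{N}}+e^{-cs}\right).\ }\tag{3}$$
No convexity of $\ell$, $d$, $\mathcal F$ or $\mathcal A$ is required.

When $\rho=\sigma=1$, we have $s=m^2/(m+\kappa)$ and $m/s=1+\kappa/m$, which gives the bound in the abstract. The sampling term in (3) does not involve $\gamma$, $\kappa$ or $m$, and the domain term does not involve $V$. For fixed $\sigma$, the domain term falls below a small $t$ as soon as
$$m\gtrsim\rho\log(1/t)+\sqrt{\kappa\log(1/t)}.\tag{4}$$
Both theorems remain valid if all domains in (2) share one multiplier, as they do in the algorithm of [1].

The main step shows that any fixed functional that vanishes on functions of the content can be routed through the training constraints.

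**Proposition 4.4 (Existence of flows).** Let parts 1–3 of Assumption 4.2 hold. Fix $g\in L^2(\mu;\mathbb R^K)$ with $\|g\|\le1$ and $\mathbb E[g(X)\mid q(X)]=0$. With probability at least $1-Ce^{-cs}$, there is a $\big(C\sqrt{m/s},\,C\sqrt{\rho/\sigma}\big)$-flow $h$ such that
$$|\langle g,u\rangle-\Lambda_h(u)|\le Ce^{-cs}$$
for every measurable $u:\mathcal X\to\mathbb R^K$ with $|u|\le1$.

### 4.3 Tightness of the bound

The instances below have binary labels, the absolute loss and $d(p,p')=|p-p'|^2$. They satisfy Assumptions 3.2 and 4.2, with $V$ finite but possibly large. Unless stated otherwise, $\epsilon=\gamma_0=0$ and $\rho=\sigma=1$.

**Theorem 4.5 (Lower bounds).** Let $\kappa$ and $m$ be positive integers, let $\gamma>0$, and put $s_1=m^2/(m+\kappa)$.

- **(a)** There is a finite group action with shift constant $\kappa$ such that, for all large $N$ and with probability at least $0.9$,
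$$P^\star-\hat D\ge c\Big(\min\big\{1,\sqrt{\gamma m/s_1}\big\}+4^{-s_1}\Big).$$
- **(b)** For all integers $1\le V\le N$, there is an instance with $P^\star-\hat D\ge\frac18\sqrt{V/N}$ with probability at least $1/16$.
- **(c)** For every $\epsilon\in[0,1]$, there is an instance with $\hat D-P^\star=\epsilon$.
- **(d)** Suppose an estimator of $P^\star$ is given only the law of $(X,Y)$ and the restrictions of the maps $G(\cdot,e_i)$ to the support of $X$. On some finite group action with shift constant $\kappa$, it errs by at least $1/4$ with probability at least $\frac12\,4^{-s_1}$.
- **(e)** For every integer $\rho\ge2$, there is an instance with this $\rho$, shift constant $\rho$ and $\sigma=1/4$, in which $\liminf_{N\to\infty}(P^\star-\hat D)$ has expectation at least $2^{-1-m/\rho}$.

Parts (a)–(c) show that every term of (3) is needed when $\rho=\sigma=1$, up to constant factors and the constant in the exponent. For $\sigma=1/4$ and $2\le\rho\le\kappa$, we have $s\asymp\min\{m^2/\kappa,\,m/\rho\}$. Parts (a) and (e) therefore show that the exponent, and both terms of (4), have the right order in this range too. We do not claim that the dependence on $\sigma$ is optimal, or that the two square-root terms are optimal for large $\rho$.

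## 5 From optimal values to predictors

Like (1), the results above concern optimal values. The same tools control the risk $R^e(f)=\mathbb E\,\ell(f(G(X,e)),Y)$ in a domain that was not observed.

**Proposition 5.1 (Risk on an unseen domain).** Under the assumptions of Theorem 4.3, fix any $e\in\mathcal E_{\rm all}$. With probability at least $1-\delta-e^{-c\sigma m/\kappa}$, every $f\in\mathcal A$ with $\hat{\mathcal L}(f)\le\gamma$ satisfies
$$|R^e(f)-\hat R(f)|\le C\sqrt{\kappa/\sigma}\,\big(\sqrt\gamma+\xi_N\big)+C\sqrt\kappa\,e^{-c\sigma m/\kappa}.\tag{5}$$
If $f$ also minimizes $\hat R$ under this constraint, then $R^e(f)-P^\star-\epsilon$ is at most the right side of (5).

Here $m$ must grow linearly in $\kappa$. For every learner with the information in Theorem 4.5(d), there is an instance with $P^\star=0$ on which its expected risk in a fresh domain is at least $\frac12(1-(m+1)/\kappa)$ (Appendix B.5). Thus $P^\star$ can be estimated from far fewer domains than are needed to attain it.

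## 6 Conclusion

We gave multiplier-free bounds on the duality gap of MBDG that account for unseen domains. For group actions each term is tight, and the number of domains needed is the square root of the density ratio. As in the theory of [1], we assumed access to samples of $(X,Y)$ and to the true transformations of the training domains. The effect of learning $G$ from data remains open.

## A Further theoretical results and discussion

Let $P^\star(\gamma)$ be the infimum of $R(f)$ over those $f\in\mathcal F$ with $\sup_e\mathcal L^e(f)\le\gamma$.

**Remark A.1 (The Lipschitz hypothesis).** Let $\mathcal F$ and $\ell$ be convex, and suppose that $d(p,p')\le C_d|p-p'|^2$. This holds for the KL divergence away from the boundary of the simplex. Suppose also that some $f\in\mathcal F$ has $R(f)<P^\star$. If $f^\star$ is invariant and $t\in[0,1]$, then $(1-t)f^\star+tf$ is feasible with margin $2C_dt^2$. Taking the infimum over $f^\star$ gives
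$$P^\star-P^\star(2C_dt^2)\ge t\,(P^\star-R(f)).$$
Hence $P^\star(\gamma)$ is not Lipschitz at zero.

**Remark A.2 (A term for unseen domains is necessary).** Let $X$ be uniform on $\{\pm1\}$ and $Y=\mathbf 1\{X=1\}$. Take $\mathcal E_{\rm all}=\{\pm1\}$ and $G(x,e)=ex$. Let $\mathcal F=\mathcal A$ consist of the predictors $p_\theta(x)=\frac12+\theta x$ with $|\theta|\le\frac12$, and use $\ell(p,y)=|p-y|$ and $d(p,p')=|p-p'|$.

Then $P^\star(\gamma)=(1-\gamma)_+/2$. The hypotheses of [1, Theorem 5.3] hold with $L=\|\lambda^\star_{\rm pert}\|_{L^1}=1/2$ and $k=2$, whenever $0<2\epsilon<\gamma<1$. If the only training domain is $e=1$, however, then $\hat D=0$ for every $N$, while $P^\star=1/2$. The step that fails is in [1, Proposition B.2], where the empirical solution is treated as feasible for the population problem.

## B Omitted proofs

We use two standard facts. First, by Bernstein's inequality, the average of $n$ i.i.d. variables in $[0,M]$ with mean at most $v$ is at most
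$$\big(\sqrt v+\sqrt{M\tau/n}\big)^2\tag{6}$$
with probability at least $1-e^{-\tau}$, for any $\tau>0$.

Second, let $\Psi(h,u)$ be real-valued, concave and upper semicontinuous in $h$ on a compact convex set, and convex in $u$ on a convex set. Then $\max_h\inf_u\Psi=\inf_u\max_h\Psi$ by the minimax theorem [23].

### B.1 Characterizing the empirical gap

**Lemma B.1.** Let $U_1,\dots,U_n$ be i.i.d. Let the functions $\psi_f$, $f\in\mathcal A$, satisfy $|\psi_f|\le H\le\bar H$ for a function $H$ and a constant $\bar H$. Suppose that
$$|\psi_f(U)-\psi_{f'}(U)|\le\int|f-f'|\,dM_U$$
for measures $M_U$ on $\mathcal X$ of mass at most $H(U)$. Put $\mathrm{Dev}=\sup_f|\frac1n\sum_j\psi_f(U_j)-\mathbb E\psi_f|$. Then $\mathbb E\,\mathrm{Dev}\le C\|H\|_2\sqrt{V/n}$, and with probability at least $1-e^{-\tau}$,
$$\mathrm{Dev}\le C\big(\mathbb E\,\mathrm{Dev}+\|H\|_2\sqrt{\tau/n}+\bar H\tau/n\big).$$

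*Proof.* Let $Q$ be a finitely supported probability measure with $QH^2>0$. By Cauchy–Schwarz,
$$Q(\psi_f-\psi_{f'})^2\le(QH^2)\int|f-f'|^2\,dQ',\qquad Q'=\frac{\int H(U)M_U\,dQ(U)}{QH^2}.$$
The measure $Q'$ has mass at most one. Thus the covering number $\mathsf N_Q(t)$ of $\{\psi_f\}$ at radius $t\|H\|_{L^2(Q)}$ is at most $(4/t)^V$. The first claim now follows from the maximal inequality [21, Theorem 2.14.1],
$$\mathbb E\,\mathrm{Dev}\le C\|H\|_2\,n^{-1/2}\sup_Q\int_0^1\sqrt{1+\log\mathsf N_Q(t)}\,dt.$$
The second claim is Talagrand's inequality [22], with the variances bounded by $\|H\|_2^2$. ∎

**Lemma B.2.** With probability at least $1-2e^{-\tau}$, the predictor $f^\circ$ satisfies all the empirical constraints, and
$$\sup_{f\in\mathcal A}|\hat R(f)-R(f)|\le C\xi_N,\qquad \hat D\le\hat R(f^\circ)\le P^\star+\epsilon+C\xi_N.$$

*Proof.* For the first bound, apply Lemma B.1 to the loss, with $H=B$ and $M_{(x,y)}=B\delta_x$. The bound is trivial if $\tau>N$. Next apply (6) to each $\hat{\mathcal L}^{e_i}(f^\circ)$, with $\tau+\log m$ in place of $\tau$. A union bound and Assumption 3.3 show that $f^\circ$ is feasible. Substituting $f^\circ$ in (2) gives the rest. ∎

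It remains to bound $\hat D$ from below. The next lemma converts a flow into a multiplier.

**Lemma B.3.** Fix the training domains, an $(a,b)$-flow $h$ with $a,b>0$, and a number $t\ge\sqrt{\tau/N}$. Let $\Phi:\Delta\to\mathbb R^K$ be $1$-Lipschitz with $|\Phi|\le1$. With probability at least $1-2e^{-\tau}$ over the sample, every $f\in\mathcal A$ satisfies
$$|\Lambda_h(\Phi\circ f)|\le\frac at\,\hat{\mathcal L}(f)+4at+Cb\,\xi_N.$$
If $r=1$ and $|h_i|\le a$ for all $i$, the coefficient $a/t$ can be replaced by $a$.

*Proof.* We truncate the flow and then pass to the sample. Put $H_1=\frac1m\sum_i|h_i|$ and $H_2=(\frac1m\sum_i|h_i|^2)^{1/2}$, so that $H_1\le H_2$. Set $h$ to zero wherever $H_2>a/t$ or $H_1>b\sqrt{N/\tau}$. Since $|\nabla_i(\Phi\circ f)|\le2$, this changes $\Lambda_h(\Phi\circ f)$ by at most
$$2\,\mathbb E\big[H_2;\,H_2>a/t\big]+2\,\mathbb E\big[H_1;\,H_1>b\sqrt{N/\tau}\big]\le2at+2b\sqrt{\tau/N}.$$

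From now on $h$, $H_1$ and $H_2$ refer to the truncated flow. Apply Lemma B.1 with envelope $2H_1$ and
$$\psi_f(x)=\frac1m\sum_ih_i(x)\cdot\nabla_i(\Phi\circ f)(x),\qquad M_x=\frac1m\sum_i|h_i(x)|\big(\delta_x+\delta_{G(x,e_i)}\big).$$
The population and empirical means of $\psi_f$ then differ by at most $Cb\,\xi_N$, uniformly in $f$.

By (6), the empirical mean of $H_2^2$ is at most $4a^2$. For either value of $r$ we have $|p-p'|^2\le2d(p,p')$. Young's inequality
$$|h_i|\,|\nabla_if|\le\frac t{2a}|h_i|^2+\frac a{2t}|\nabla_if|^2$$
therefore bounds the empirical mean of $|\psi_f|$ by $2at+(a/t)\hat{\mathcal L}(f)$. If $r=1$ and $|h_i|\le a$, that mean is at most $a\hat{\mathcal L}(f)$ directly. ∎

### B.2 Proof of Theorem 4.1

The idea is to obtain a flow on all domains by convex duality, and then to restrict it to the training domains.

**Step 1.** Let $t$ be the argument of $\omega$ in the theorem, and put $a=\omega(t)/t$. The function $\omega$ is nonnegative, nondecreasing and concave, so $\omega(t')\le at+at'$ for all $t'\ge0$. Hence
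$$R(f)+a\|\nabla f\|_{L^r(\mu\otimes\pi)}\ge P^\star-at\qquad\text{for all }f\in\mathcal F.$$
If $a=0$, the theorem follows from Lemma B.2 and the choice $\lambda=0$. Otherwise, apply the minimax theorem on the weak-* compact ball of radius $a$ in the dual of $L^r(\mu\otimes\pi;\mathbb R^K)$. It gives a function $(x,e)\mapsto h_e(x)$ in this ball with
$$R(f)+\int\langle h_e,\nabla_ef\rangle\,d\pi(e)\ge P^\star-at\qquad\text{for all }f\in\mathcal F.$$
For both values of $r$ we have $\int\|h_e\|^2d\pi\le a^2$, and for $r=1$ we have $|h_e|\le a$. Set $h_e=0$ whenever $\|h_e\|>a/t$. This changes the integral by at most $2at$.

**Step 2.** Apply Lemma B.1 to $\psi_f(e)=\langle h_e,\nabla_ef\rangle$, with $H(e)=2\|h_e\|$ and $\bar H=2a/t$. The measure $M_e$ is the sum of $|h_e|\mu$ and its image under $G(\cdot,e)$. We obtain $\mathbb E\,\mathrm{Dev}\le Ca\sqrt{V/m}$.

If $\kappa$ is finite, we also have
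$$\|\nabla_eu\|^2\le2\kappa\|u\|^2_{L^2(\mu+\nu)}.\tag{7}$$
Thus $f\mapsto\psi_f(e)$ is represented by a vector of norm at most $\sqrt{2\kappa}\,\|h_e\|$ in $L^2(\mu+\nu)$, and every predictor has norm at most $\sqrt2$ in that space. Computing the variance of the average of these vectors gives $\mathbb E\,\mathrm{Dev}\le2a\sqrt{\kappa/m}$.

By Lemma B.1 and (6), with probability at least $1-2e^{-\tau}$, we have $\mathrm{Dev}\le Cat$ and $h=(h_{e_i})_{i\le m}$ is a $(2a,2a)$-flow. On this event,
$$R(f)+\Lambda_h(f)\ge P^\star-Cat\qquad\text{for all }f\in\mathcal A.$$

**Step 3.** Apply Lemmas B.2 and B.3 with $\Phi$ the identity, and put $\lambda=2at^{1-r}$. Since $\gamma\le t^r$, we have $\lambda\gamma\le2at$. Therefore
$$\hat D\ge\inf_{f\in\mathcal A}\big[\hat R(f)+\lambda\hat{\mathcal L}(f)\big]-\lambda\gamma\ge P^\star-Cat-C\xi_N.$$
As $at=\omega(t)$, this is the required lower bound. Lemma B.2 supplies the upper bound, and the total failure probability is at most $6e^{-\tau}\le\delta$.

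For fixed training domains, omit Step 2 and replace the weights $1/m$ by $\pi(e_i)$ in Lemma B.3 and Step 3. The proof of that lemma uses only that the weights sum to one. ∎

### B.3 Proof of Proposition 4.4

Suppose that the training constraints often admit a nearly invariant function that correlates with $g$. We reveal the domains one at a time and follow the conditional expectation of this function. Collisions force its squared norm to grow geometrically. Since the function is bounded, such a failure must be exponentially rare.

Let $\mathcal U$ be the set of measurable $u:\mathcal X\to\mathbb R^K$ with $|u|\le1$. Given $\alpha>0$, define a seminorm on $L^2(\mu;\mathbb R^K)^k$ by
$$\|(v_1,\dots,v_k)\|_\alpha^2=\int\max\Big\{\sum_ip_i|v_i(x)|^2:\ 0\le p_i\le\alpha,\ \sum_ip_i\le1\Big\}\,d\mu(x).$$
Put $\mathcal N_k(u)=\|(\nabla_1u,\dots,\nabla_ku)\|_\alpha$. This is a seminorm in $u$, symmetric in $e_1,\dots,e_k$ and nondecreasing in $k$. By (7), it is continuous on $L^2(\mu+\nu)$.

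A *symmetric $k$-statistic* is an element $u\in\mathcal U$ that depends symmetrically on $e_1,\dots,e_k$ and is jointly measurable in these variables and $x$. We write $\mathbb E_i$ for integration over $e_i$, and $\bar u=\mathbb E_1\mathbb E_2u$.

**Lemma B.4 (Amplification).** Let $m\ge4$ and $\kappa<\infty$. Let $\|\cdot\|_\circ$ be a continuous seminorm on $L^2(\mu+\nu;\mathbb R^K)$ that comes from a positive semidefinite bilinear form and is at most one on $\mathcal U$. Let $\phi$ be a linear functional with $|\phi|\le\|\cdot\|_\circ$. Suppose that, for some $A,M,\beta\ge0$,
$$\mathbb E\|\bar u\|_\circ^2\le A\,\mathbb E\,\mathcal N_k(u)^2+M\,\mathbb E\|u-\bar u\|_\circ^2+\beta\tag{8}$$
for all $m/2\le k\le m$ and all symmetric $k$-statistics $u$. Put
$$\zeta=\big(2\beta+e^{-m/(8M+8)}\big)^{1/4}.$$
With probability at least $1-\zeta$, there is a $(\sqrt{2A\alpha m},\sqrt{2A})$-flow $h$ with $|\phi-\Lambda_h|\le\zeta$ on $\mathcal U$.

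*Proof.* **Step 1.** Let $\mathcal B$ be the event that some $u\in\mathcal U$ satisfies
$$\phi(u)>\sqrt{2A}\,\mathcal N_m(u)+\zeta.\tag{9}$$
Fix a sequence in $\mathcal U$ that is dense for the norm of $L^2(\mu+\nu)$. By continuity, on $\mathcal B$ some term of this sequence satisfies (9). Let $u_m$ be the first such term, and let $u_m=0$ off $\mathcal B$. Then $u_m$ is a symmetric $m$-statistic, and $\sqrt{2A}\,\mathcal N_m(u_m)\le\phi(u_m)$ always holds.

Put $u_k=\mathbb E_{k+1}\cdots\mathbb E_mu_m$ and $J_k=\mathbb E\|u_k\|_\circ^2$. Each $u_k$ is a symmetric $k$-statistic, and $J_0\le\dots\le J_m\le1$. By Jensen's inequality and $\mathcal N_k\le\mathcal N_m$,
$$\sqrt{2A}\,\mathcal N_k(u_k)\le\mathbb E\big[\phi(u_m)\mid e_1,\dots,e_k\big]=\phi(u_k)\le\|u_k\|_\circ.$$
Thus $A\,\mathbb E\,\mathcal N_k(u_k)^2\le J_k/2$.

**Step 2.** By symmetry, $\mathbb E\|\bar u_k\|_\circ^2=J_{k-2}$. By orthogonality, $\mathbb E\|u_k-\bar u_k\|_\circ^2=J_k-J_{k-2}$. So (8) gives $J_{k-2}\le J_k/2+M(J_k-J_{k-2})+\beta$, or equivalently
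$$J_{k-2}-2\beta\le\Big(1-\frac1{2M+2}\Big)(J_k-2\beta).$$
Apply this for $k=m,m-2,\dots$ as long as $k\ge m/2$. There are at least $m/4$ steps, so $J_0\le\zeta^4$. On the other hand,
$$\sqrt{J_0}\ge\phi(u_0)=\mathbb E\,\phi(u_m)\ge\zeta\,\mathbb P(\mathcal B).$$
Hence $\mathbb P(\mathcal B)\le\zeta$.

**Step 3.** Fix training domains outside $\mathcal B$. Let $\mathcal K$ be the set of $h$ such that
$$\frac1m\sum_i\langle h_i,v_i\rangle\le\sqrt{2A}\,\|v\|_\alpha\qquad\text{for all }v\in L^2(\mu;\mathbb R^K)^m.$$
This set is convex and weakly compact. By the Hahn–Banach theorem, $\max_{h\in\mathcal K}\Lambda_h(u)=\sqrt{2A}\,\mathcal N_m(u)$. The minimax theorem therefore gives a single $h\in\mathcal K$ with $\Lambda_h-\phi\ge-\zeta$ on $\mathcal U$. Since $\mathcal U=-\mathcal U$, we have $|\phi-\Lambda_h|\le\zeta$ there.

It remains to bound the size of $h$. Since $\|v\|_\alpha^2\le\alpha\sum_i\|v_i\|^2$, the choice $v=h$ gives $\frac1m\sum_i\|h_i\|^2\le2A\alpha m$. We also have $\|v\|_\alpha\le\|\max_i|v_i|\|$. Put $H=\frac1m\sum_i|h_i|$ and choose $v_i=Hh_i/|h_i|$, with $v_i=0$ where $h_i=0$. This gives $\|H\|^2\le\sqrt{2A}\,\|H\|$. ∎

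Let $\Pi u$ denote the conditional mean of $u(X)$ given $q(X)$. We use a regular conditional distribution to define it as a function of $q(x)$ on all of $\mathcal X$. Then $\nabla_e\Pi u=0$ for every $e$.

**Lemma B.5 (Collision inequality).** Let parts 1–3 of Assumption 4.2 hold, and suppose that $s\ge4$. Put
$$T=2\rho m/\sigma,\qquad T'=T+\kappa,\qquad n=\rho m^2/T'.$$
Then (8) holds for $\|u\|_\circ=\|u-\Pi u\|$, with
$$\alpha=\frac1{6n},\qquad A=\frac{576\rho}\sigma,\qquad M=\frac{96m}s,\qquad\beta=384\,e^{-s/2}.$$

*Proof.* Since $m\ge s\ge4$ and $k\ge m/2$, we have $k-1\ge m/4$ and $k(k-1)\ge m^2/8$. The definition of $s$ gives
$$T'\le2\sigma m^2/s,\qquad n\ge\rho s/(2\sigma)\ge s/2.\tag{10}$$
Let $u$ be a symmetric $k$-statistic, and put $v=u-\Pi u$ and $\bar v=\mathbb E_1\mathbb E_2v$. For distinct $i,j\le k$, define
$$W_{ij}=w_{e_j}(G(X,e_i)),\qquad\tilde W_{ij}=W_{ij}\,\mathbf 1\Big\{\sum_{l\ne i,j}W_{il}\le T\Big\},\qquad S_i=\sum_{j\ne i}\tilde W_{ij}.$$
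Under the product law of $(X,e_1,\dots,e_k)$, Assumption 4.2 gives $\mathbb E_iW_{ij}\le\rho$ almost surely. If some $\tilde W_{ij}$ is nonzero, then $\sum_{l\ne i}W_{il}\le T+\kappa$. Hence $S_i\le T'$.

**Step 1: planting a collision.** Define a law $\mathbb Q$ as follows. Draw $(X,e_1)\sim\mu\otimes\pi$ and set $Z=G(X,e_1)$. Let $(X',e_2)$ be a conditionally independent copy of $(X,e_1)$ given $Z$. Draw $e_3,\dots,e_k$ independently from $\pi$.

Given $(X,e_1)$, the law of $e_2$ is $w_e(Z)\,d\pi(e)$. Thus, under $\mathbb Q$, the vector $(X,e_1,\dots,e_k)$ has density $W_{12}$ with respect to the product law.

Let $\chi=\mathbf 1\{\sum_{l\ge3}w_{e_l}(Z)\le T\}$, and condition on $e_3,\dots,e_k$. Then $\bar v$ is a fixed function with $\Pi\bar v=0$, and $\chi$ is a function of $Z$. Markov's inequality gives $\mathbb Q(\chi=0\mid X)\le\rho m/T=\sigma/2$. Summing variances over coordinates and using the spectral gap, we find
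$$\begin{aligned}\mathbb E_{\mathbb Q}\big[\chi|\bar v(X)-\bar v(X')|^2\big]&=2\,\mathbb E_{\mathbb Q}\big[\chi\operatorname{Var}(\bar v(X)\mid Z)\big]\\&\ge2\sigma\|\bar v\|^2-2\,\mathbb E_{\mathbb Q}\big[(1-\chi)|\bar v(X)|^2\big]\ \ge\ \sigma\|\bar v\|^2.\end{aligned}$$

Now average over $e_3,\dots,e_k$, and insert $v(Z)$ between $\bar v(X)$ and $\bar v(X')$. Swapping $(X,e_1)$ with $(X',e_2)$ preserves $\mathbb Q$, $Z$, $\chi$, $v$ and $\bar v$. Therefore
$$\sigma\,\mathbb E\|\bar v\|^2\le4\,\mathbb E_{\mathbb Q}\big[\chi|\bar v(X)-v(Z)|^2\big]=4\,\mathbb E\big[\tilde W_{12}\,|\bar v(X)-v(G(X,e_1))|^2\big].$$
The last expectation, and all later ones, are under the product law.

Put $v'=v-\mathbb E_1v$ and $v''=\mathbb E_1v-\bar v$. Since $\nabla_1v=\nabla_1u$, the last difference equals $\nabla_1u-v'-v''$ evaluated at $X$. Hence
$$\sigma\,\mathbb E\|\bar v\|^2\le12\,\mathbb E\big[\tilde W_{12}\big(|\nabla_1u|^2+|v'|^2+|v''|^2\big)\big].\tag{11}$$

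**Step 2: the influence of two domains.** The function $v'$ is symmetric in $e_2,\dots,e_k$, so
$$\mathbb E[\tilde W_{12}|v'|^2]=\frac{\mathbb E[S_1|v'|^2]}{k-1}\le\frac{4T'}m\,\mathbb E\|v'\|^2.$$
This symmetrization replaces the trivial factor $\kappa$ by $4T'/m$, and it is the source of the threshold $\sqrt\kappa$.

The function $v''$ does not depend on $e_1$, so $\mathbb E[\tilde W_{12}|v''|^2]\le\rho\,\mathbb E\|v''\|^2$. Moreover $\rho\le4T'/m$, and $v'$ and $v''$ are orthogonal under the product law. With (10), this gives
$$\mathbb E\big[\tilde W_{12}(|v'|^2+|v''|^2)\big]\le\frac{8\sigma m}s\,\mathbb E\|v-\bar v\|^2.\tag{12}$$

**Step 3: the total weight of collisions.** We have $S_i\le S_i^-+S_i^+$, where
$$S_i^-=\min\Big\{T',\sum_{j<i}W_{ij}\Big\},\qquad S_i^+=\min\Big\{T',\sum_{j>i}W_{ij}\Big\}.$$
Given $X$ and $e_1,\dots,e_{i-1}$, the variable $S_i^-$ has mean at most $\rho m$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives
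$$\mathbb E\exp\Big(\sum_iS_i^-/T'\Big)\le e^{2\rho m^2/T'}=e^{2n}.$$
Revealing the domains in reverse order gives the same bound for $S_i^+$. Let $\Sigma=\sum_iS_i/(\rho m^2)$. By Cauchy–Schwarz, $\mathbb E\,e^{n\Sigma/2}\le e^{2n}$. Integrating the resulting tail bound yields $\mathbb E(\Sigma-6)_+\le2e^{-n}/n$.

The weights $p_i=S_i/(\rho m^2\max\{6,\Sigma\})$ satisfy $p_i\le\alpha$ and $\sum_ip_i\le1$. They are therefore admissible in the definition of $\mathcal N_k$. Since $|\nabla_iu|\le2$,
$$\sum_iS_i|\nabla_iu|^2\le\rho m^2\Big(6\sum_ip_i|\nabla_iu|^2+4(\Sigma-6)_+\Big).$$
By the symmetry of $u$,
$$\mathbb E[\tilde W_{12}|\nabla_1u|^2]=\frac{\mathbb E\sum_iS_i|\nabla_iu|^2}{k(k-1)}\le48\rho\,\mathbb E\,\mathcal N_k(u)^2+\frac{64\rho}n\,e^{-n}.\tag{13}$$

Substitute (12) and (13) in (11), and divide by $\sigma$. By (10) and $s\ge4$, the additive term $768\rho e^{-n}/(\sigma n)$ is at most $384e^{-s/2}$. ∎

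*Proof of Proposition 4.4.* By enlarging $C$, we may assume that $s\ge4$. The functional $\phi(u)=\langle g,u\rangle$ satisfies $|\phi(u)|\le\|u-\Pi u\|$, and $\|u-\Pi u\|\le1$ on $\mathcal U$. Apply Lemma B.4 with the constants of Lemma B.5. We have
$$2A=1152\rho/\sigma,\qquad2A\alpha m\le384m/s,\qquad m/(8M+8)\ge s/776.$$
Thus the flow has the stated size, and $\zeta\le Ce^{-cs}$. ∎

### B.4 Proof of Theorem 4.3

The risk is linear in the vector of losses, which lets us apply Proposition 4.4 without convexity. Put
$$\eta(x)=\big(\mathbb P(Y=y\mid X=x)\big)_{y},\qquad\Phi(p)=\frac{(\ell(p,y))_y}{B\sqrt K}.$$
The map $\Phi$ is $1$-Lipschitz, $|\Phi|\le1$, and $R(f)=B\sqrt K\,\langle\eta,\Phi\circ f\rangle$. For every predictor $f$,
$$B\sqrt K\,\langle\Pi\eta,\Phi\circ f\rangle\ge\mathbb E\min_{p\in\Delta}\sum_y\mathbb P(Y=y\mid q(X))\,\ell(p,y)\ge P^\star.$$
The last inequality holds because the middle term is the risk of the predictor in part 4 of Assumption 4.2, which is invariant and belongs to $\mathcal F$. With $g=\eta-\Pi\eta$, we obtain
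$$R(f)\ge P^\star+B\sqrt K\,\langle g,\Phi\circ f\rangle.$$

Since $\|g\|\le1$ and $\Pi g=0$, Proposition 4.4 applies. With probability at least $1-Ce^{-cs}$, it gives an $(a,b)$-flow with $a=C\sqrt{m/s}$ and $b=C\sqrt{\rho/\sigma}$. Condition on such training domains. Apply Lemma B.3 with $t=\sqrt\gamma$, which is at least $\sqrt{\tau/N}$ by Assumption 3.3.

Put $\lambda=B\sqrt K\,a/\sqrt\gamma$. On the events of Lemmas B.2 and B.3, every $f\in\mathcal A$ satisfies
$$\hat R(f)+\lambda\big[\hat{\mathcal L}(f)-\gamma\big]\ge P^\star-C\big(a\sqrt\gamma+(1+b)\xi_N+e^{-cs}\big).$$
The choice $\lambda_i=\lambda$ in (2) gives the lower bound on $\hat D$, and Lemma B.2 gives the upper bound. ∎

### B.5 Proof of Theorem 4.5

We use labels in $\{0,1\}$ and identify a predictor with the probability $p$ that it assigns to label $1$. Then $\ell=|p-y|$ and $d=2(p-p')^2$. The space $\mathcal X$ is finite, and $\mathcal F$ contains all predictors. Except in (c), we take $\mathcal A=\mathcal F$. A grid in the supremum norm shows that $V=|\mathcal X|$ is admissible.

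**Part (a).** Let $\mathcal X=[n]\times\mathbb Z_\kappa\times\mathbb Z_2$ and $X=(I,0,Y)$, where $I$ and $Y$ are independent and uniform. The group $\mathcal E_{\rm all}=(\mathbb Z_\kappa\times\mathbb Z_2)^n$ acts by
$$G((j,z),e)=(j,z+e(j)),$$
and $\pi$ is uniform. The content is $j$, the law $\nu$ is uniform, and $w_e\in\{0,\kappa\}$. Invariant predictors depend only on $j$, so $P^\star=1/2$.

We call the middle coordinate the *layer*. For a given content $j$, write $e_i(j)=(l_i,b_i)$. We construct two feasible predictors. The empirical risk of each is an upper bound on $\hat D$.

*The margin term.* For $t\in[0,\frac12]$, put $p(j,0,y)=\frac12+t(2y-1)$. If $l_i\ne0$ and no other training domain uses the layer $l_i$ at content $j$, put $p(j,l_i,y+b_i)=p(j,0,y)$. Put $p=\frac12$ elsewhere. Then $\hat R=\frac12-t$.

Domain $i$ incurs a discrepancy at content $j$ only if its layer is zero or shared, and that discrepancy is at most $8t^2$. This event has probability at most $\min\{1,m/\kappa\}\le2s_1/m$, independently over $j$. By the law of large numbers, for large $n$ and $N$,
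$$\max_i\hat{\mathcal L}^{e_i}\le24t^2s_1/m$$
with probability at least $0.95$. On this event, $P^\star-\hat D\ge\min\{\frac12,\sqrt{\gamma m/(24s_1)}\}$.

*The domain term.* Call $j$ *consistent* if there is a map $b:\mathbb Z_\kappa\to\mathbb Z_2$ with $b(0)=0$ and $b(l_i)=b_i$ for all $i$. Each successive domain destroys consistency with conditional probability at most $\frac12\min\{1,m/\kappa\}$. Since $1-x/2\ge2^{-x}$ on $[0,1]$,
$$\mathbb P(j\text{ is consistent})\ge2^{-m\min\{1,m/\kappa\}}\ge4^{-s_1}.\tag{14}$$
Put $p(j,l,y)=y+b(l)\pmod2$ on consistent contents, and $p=\frac12$ on the others. This predictor satisfies the training constraints exactly and has zero loss on consistent contents. For large $n$ and $N$, it follows that $P^\star-\hat D\ge\frac14\,4^{-s_1}$ with probability at least $0.95$. The two bounds together prove (a).

**Part (b).** Let $G$ and $q$ be the identity on $\mathcal X=[V]$. Let $X$ be uniform and $Y$ an independent fair bit. Put $S_x=\sum_{j:x_j=x}(2y_j-1)$. Then
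$$P^\star-\hat D=\frac1{2N}\sum_x|S_x|.$$
We have $\mathbb ES_x^2=N/V$ and $\mathbb ES_x^4\le4(N/V)^2$. Hölder's inequality gives $\mathbb E|S_x|\ge\frac12\sqrt{N/V}$. So the gap has mean at least $\frac14\sqrt{V/N}$, and its second moment is at most $V/(4N)$. The Paley–Zygmund inequality gives the claim.

**Part (c).** Take $\mathcal X$ to be a single point, $Y=0$, and $\mathcal A=\{p\equiv\epsilon\}$.

**Part (d).** We compare the instance of (a) for $n=1$, in which $P^\star=1/2$, with a family of alternatives. For $b:\mathbb Z_\kappa\to\mathbb Z_2$ with $b(0)=0$, let $\mathbb Z_\kappa$ act by
$$G_b((l,y),e)=\big(l+e,\ y+b(l)+b(l+e)\big).$$
Keep $X=(0,Y)$, and take $\pi$ uniform. The shift constant is $\kappa$ and the content is $y+b(l)$. Since the content of $X$ equals $Y$, we have $P^\star=0$.

In all these models the estimator observes a sequence of maps $(0,y)\mapsto(l_i,y+b_i)$. In the first model, each sequence has probability $(2\kappa)^{-m}$. If $b$ is uniformly random, each consistent sequence has at least this probability under the mixture of alternatives. By (14), the two laws of the observation overlap in mass at least $4^{-s_1}$. The probability of an output at most $1/4$ in the first model, plus the probability of an output above $1/4$ in the mixture, is therefore at least $4^{-s_1}$. This proves (d).

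The same family proves the claim after Proposition 5.1. A fresh domain $e$ avoids zero and all training domains with probability at least $1-(m+1)/\kappa$. In that case $b(e)$ is a fair bit independent of the learner's information, so its expected risk in domain $e$ is $1/2$.

**Part (e).** Let $\mathcal X$ consist of *base points* $(y,a)\in\{0,1\}\times[\rho]$ and *hubs* $[a,b]\in[\rho]^2$. Let $X$ be uniform on the base points, with label $y$. The domains are uniform on $\{0,1\}\times[\rho]$. Domain $(0,b)$ sends each $(0,a)$ to $[a,b]$, and domain $(1,a)$ sends each $(1,b)$ to $[a,b]$. All other points are fixed.

Under $\nu$, a hub has mass $1/(2\rho^2)$ and a base point has mass $1/(4\rho)$. Hence $w_e\le\rho$, which gives parts 1 and 2 of Assumption 4.2. Let $m_y$ and $v_y$ be the mean and variance of $u(X)$ given $Y=y$. Then
$$\mathbb E\operatorname{Var}(u(X)\mid Z)=\tfrac18\big(v_0+v_1+(m_0-m_1)^2\big)\ge\tfrac14\operatorname{Var}u(X).$$
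So part 3 holds with constant content and $\sigma=1/4$. Invariant predictors are constant, and $P^\star=1/2$.

Call the base point $(y,a)$ *exposed* if $(1-y,a)$ is a training domain. If the training constraints link a hub to two base points, then both are exposed. Put $p=\frac12$ on exposed base points and $p=y$ on the others, and let each linked hub copy a base point linked to it. This predictor satisfies the training constraints exactly.

It follows that $\liminf_N(P^\star-\hat D)$ is almost surely at least half the fraction of unexposed base points. The expectation of this lower bound is $\frac12(1-\frac1{2\rho})^m\ge2^{-1-m/\rho}$. ∎

### B.6 Proof of Proposition 5.1

We apply Lemma B.4 with a seminorm that also sees the transformed data. Put $v=u-\Pi u$ and $\|u\|_\circ=\frac13\|v\|_{L^2(\mu+\nu)}$. This seminorm is continuous because $q$ has the same law under $\mu$ and $\nu$, and it is at most one on $\mathcal U$.

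Let $\mathcal D(u)=\int\|\nabla_{e'}u\|^2d\pi(e')=\mathbb E|v(X)-v(Z)|^2$. The spectral gap gives $\sigma\|v\|^2\le\mathcal D(u)$. Also $\|v\|_{L^2(\nu)}^2\le2\mathcal D(u)+2\|v\|^2$. Combining these bounds, and applying (7) to $v$, we obtain
$$\sigma\|u\|_\circ^2\le\mathcal D(u),\qquad\|\nabla_{e'}u\|^2\le18\kappa\|u\|_\circ^2\quad\text{for all }e'.$$

Take $\alpha=1/m$, so that $\mathcal N_k(u)^2=\frac1m\sum_{i\le k}\|\nabla_iu\|^2$. Let $u$ be a symmetric $k$-statistic with $k\ge m/2$. Since $\bar u$ does not depend on $e_1$,
$$\sigma\,\mathbb E\|\bar u\|_\circ^2\le\mathbb E\|\nabla_1\bar u\|^2\le4\,\mathbb E\,\mathcal N_k(u)^2+36\kappa\,\mathbb E\|u-\bar u\|_\circ^2.$$
This is (8) with $A=4/\sigma$, $M=36\kappa/\sigma$ and $\beta=0$.

With $\eta$ and $\Phi$ as in Appendix B.4, let $\phi(u)=\langle\eta,\nabla_eu\rangle/\sqrt{18\kappa}$. Then $|\phi|\le\|\cdot\|_\circ$, and
$$R(f)-R^e(f)=B\sqrt{18\kappa K}\;\phi(\Phi\circ f).$$
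With probability at least $1-e^{-c\sigma m/\kappa}$, Lemma B.4 gives a $(\sqrt{8/\sigma},\sqrt{8/\sigma})$-flow $h$ with $|\phi-\Lambda_h|\le e^{-c\sigma m/\kappa}$ on $\mathcal U$. Lemma B.3 with $t=\sqrt\gamma$ and Lemma B.2 now yield (5).

Finally, $f^\circ$ is feasible on the event of Lemma B.2. A constrained minimizer $f$ therefore has $\hat R(f)\le\hat R(f^\circ)\le P^\star+\epsilon+C\xi_N$, which gives the last claim after enlarging $C$. ∎
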